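\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rha}{\rightharpoonup}

\begin{document}
\title{A short convergence proof for regularized\\ noncoercive inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Clason, Khan, Sama, and Tammer on regularized output least-squares for noncoercive variational problems with perturbed data. One distance estimate yields both the solvability of the original problem and the convergence of the regularized minimizers. One algebraic identity yields both the solvability of the regularized problems and their optimality conditions. No auxiliary variational inequality and no derivative of the parameter-to-solution map are needed. The proof allows unbounded solution sets and therefore covers the pure Neumann problem. We also show that a continuity condition used tacitly in the original proof cannot be omitted.

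\medskip
\noindent\textbf{Mathematics Subject Classification}\quad 35R30, 49N45, 65J20, 65J22
\end{abstract}

\section{Introduction}

A variational problem without coercivity may have many solutions for the same coefficient. The standard example is the pure Neumann problem
\begin{equation}\label{Neumann}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad a\frac{\partial u}{\partial n}=h\ \text{ on }\partial\Omega,
\end{equation}
which determines $u$ only up to a constant. Fitting $a$ to a measurement of $u$ then means optimizing over the graph of a set-valued map. Adding a small coercive term to the equation restores uniqueness. The question is whether the coefficients fitted to the modified equation approach an optimal coefficient for the original one.

Clason, Khan, Sama, and Tammer \cite[Theorem~3.5]{CKST} answered this question for the output least-squares (OLS) functional, in the trilinear framework of \cite{GK} and with all data subject to noise. They first solve the original problem by a minimizing sequence. They then bound the regularized states and identify their limit at an optimal coefficient through an auxiliary variational inequality on the solution set. In the set-valued case they show that this limit is strong and is the projection of the measurement. Their optimality conditions come from a differentiability theorem for the regularized parameter-to-solution map. Related later work treats noncoercive variational inequalities \cite{KMS}, noncoercive saddle point problems \cite{JKST}, and variational inequalities of the second kind \cite{Gwi}.

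Our tools have classical origins. Testing a regularized equation with its error, as is also done in \cite{CKST}, is the basic step in Lavrentiev regularization; see \cite{AR} and \cite[Section~2]{HKR}. Lemma~\ref{L-dist} is a variant of the estimates found there. Lemma~\ref{L-lim} is the routine passage to the limit from \cite{CKST}, which we reprove, and the comparison of minimal values is familiar from Tikhonov regularization \cite[Chapter~10]{EHN}. The idea of inserting an adjoint state into a finite increment of the cost, so that the state need not be differentiated, appears in shape optimization \cite{IKP}.

The contributions of this note are the following:
\begin{enumerate}
\item We observe that, in the set-valued case, the limit of the regularized states at a fixed coefficient need not be identified. Up to a vanishing error, the regularized state fits the data at least as well as \emph{any} exact state. We can therefore compare with every feasible pair at once. This removes the auxiliary variational inequality, the projection argument, and the separate existence proof for the original problem.
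\item We treat the regularized problems with one exact formula for increments of the misfit. It replaces the differentiability theorem and a further weak compactness argument, and it holds at boundary points of the admissible set.
\item We weaken the boundedness hypothesis so that \eqref{Neumann} is included. We also make explicit a continuity condition on the perturbed forms that the proof in \cite{CKST} uses. Without it, the regularized problems can fail to have minimizers.
\end{enumerate}

Section~\ref{sec:map} describes the setting and proves two lemmas on the regularized states. Section~\ref{sec:opt} proves the theorem and then discusses its hypotheses. Some closing comments follow. The proof uses only the Lax--Milgram lemma and elementary facts on compactness and weak convergence.

\section{The Set-valued Solution Map and its Regularization}\label{sec:map}

All spaces are real. Let $V$ and $Z$ be Hilbert spaces with $V\hookrightarrow Z$ continuously. Let $B$, $\widehat B$, $L$ be Banach spaces with $B\hookrightarrow L$ continuously and $\widehat B\hookrightarrow L$ compactly. The admissible set $A\subset B\cap\widehat B$ is nonempty, convex, closed in $L$, and bounded in $B$ and in $\widehat B$. We equip $A$ with the metric of $L$, so that \emph{$A$ is compact}, and put $c_A:=\sup_{a\in A}\|a\|_B$.

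Let $m\in V^*$, and let $T:B\times V\times V\to\mathbb R$ be a bounded trilinear form with $T(a,v,v)\ge0$ for $a\in A$ and $v\in V$. We assume that
\begin{equation}\label{C}
T(b_k-b,w_k,v)\to0\quad\text{if $b_k\to b$ in $A$, $\{w_k\}$ is bounded in $V$, and $v\in V$.}
\end{equation}
The parameter-to-solution map $\U:A\rightrightarrows V$ is
\[
\U(a):=\{u\in V\mid T(a,u,v)=m(v)\ \text{for every }v\in V\}.
\]

Fix a measurement $z\in Z$ and a functional $\ell\in V^*$. The perturbed data are elements $z_n\in Z$ and $m_n,\ell_n\in V^*$ and trilinear forms $T_n$ such that, for all $u,v\in V$,
\begin{subequations}\label{Noise}
\begin{gather}
\|z_n-z\|_Z\le\delta_n,\qquad \|m_n-m\|_{V^*}\le\nu_n,\qquad \|\ell_n-\ell\|_{V^*}\le\delta_n,\\
|(T_n-T)(a,u,v)|\le\tau_n\|a\|_B\|u\|_V\|v\|_V\quad(a\in B),\qquad T_n(a,v,v)\ge0\quad(a\in A).
\end{gather}
\end{subequations}
The noise levels and the regularization parameters $\epsilon_n,\kappa_n>0$ satisfy
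\begin{equation}\label{Seq}
\epsilon_n\to0,\qquad\kappa_n\to0,\qquad(\tau_n+\nu_n+\delta_n)/\epsilon_n\to0.
\end{equation}
Let $S$ be a bounded symmetric bilinear form on $V$ with $S(v,v)\ge\alpha_0\|v\|_V^2$, where $\alpha_0>0$. It is an inner product whose norm $\|\cdot\|_S$ is equivalent to $\|\cdot\|_V$. We define $g\in V$ by $S(g,\cdot)=\ell$.

For $a\in A$, the bounded form $T_n(a,\cdot,\cdot)+\epsilon_nS$ is coercive with constant $\epsilon_n\alpha_0$. The Lax--Milgram lemma gives a unique regularized state $u_n(a)\in V$ with
\begin{equation}\label{RVP}
T_n(a,u_n(a),v)+\epsilon_nS(u_n(a),v)=m_n(v)+\epsilon_n\ell_n(v),\quad\text{for every }v\in V.
\end{equation}
Its norm is at most $\|m_n+\epsilon_n\ell_n\|_{V^*}/(\epsilon_n\alpha_0)$, so $u_n(A)$ is bounded for each fixed $n$.

The key estimate says that $u_n(a)$ is almost as close to $g$ as any exact state.

\begin{lemma}\label{L-dist}
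Let $a\in A$ and $u\in\U(a)$, and put $r_n:=(c_A\tau_n\|u\|_V+\nu_n)/\epsilon_n+\delta_n$. Then
\begin{equation}\label{Dist}
\|u_n(a)-g\|_S^2\le\|u-g\|_S^2+r_n^2/\alpha_0.
\end{equation}
\end{lemma}

\begin{proof}
Test the equations for $u_n(a)$ and $u$ with $e:=u_n(a)-u$ and subtract:
\[
T_n(a,e,e)+\epsilon_nS(u_n(a)-g,e)=(T-T_n)(a,u,e)+(m_n-m)(e)+\epsilon_n(\ell_n-\ell)(e).
\]
By \eqref{Noise}, the first term is nonnegative and the right side is at most $\epsilon_nr_n\|e\|_V$. Hence
\[
\|u_n(a)-g\|_S^2-\|u-g\|_S^2=2S(u_n(a)-g,e)-S(e,e)\le2r_n\|e\|_V-\alpha_0\|e\|_V^2\le r_n^2/\alpha_0.\qedhere
\]
\end{proof}

By \eqref{Seq}, $r_n\to0$ uniformly for $u$ in bounded sets. Next we check that weak limits of regularized states are exact states.

\begin{lemma}\label{L-lim}
If, along a subsequence, $b_n\to b$ in $A$ and $w_n:=u_n(b_n)\rha w$ in $V$, then $w\in\U(b)$.
\end{lemma}

\begin{proof}
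Fix $v\in V$. Since $\{w_n\}$ is bounded, \eqref{Noise}--\eqref{RVP} give $T(b_n,w_n,v)\to m(v)$. By \eqref{C} and weak convergence, also $T(b_n,w_n,v)=T(b_n-b,w_n,v)+T(b,w_n,v)\to T(b,w,v)$.
\end{proof}

\section{The Inverse Problem as an Optimization Problem}\label{sec:opt}

\subsection{Convergence of the Output Least-Squares Approach}

The OLS problem is
\begin{equation}\label{P}
\min\big\{\|u-z\|_Z^2\ \big|\ a\in A,\ u\in\U(a)\big\}.
\end{equation}
We call $\bar a$ a solution if some pair $(\bar a,\bar u)$ attains the minimum. Let $R:\widehat B\to[0,\infty)$ be convex and lower semicontinuous for $\|\cdot\|_L$. The regularized problems are
\begin{equation}\label{Pn}
\min_{a\in A}J_n(a):=F_n(a)+\kappa_nR(a),\qquad\text{where }F_n(a):=\tfrac12\|u_n(a)-z_n\|_Z^2.
\end{equation}
For $a\in A$, the Lax--Milgram lemma gives a unique adjoint state $p_n(a)\in V$ with
\begin{equation}\label{Adj}
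T_n(a,v,p_n(a))+\epsilon_nS(v,p_n(a))=\langle z_n-u_n(a),v\rangle_Z,\quad\text{for every }v\in V.
\end{equation}
It provides an exact formula for the increments of $F_n$.

\begin{lemma}\label{L-inc}
For fixed $n$, the map $u_n:(A,\|\cdot\|_B)\to V$ is Lipschitz, and for all $a,b\in A$,
\begin{equation}\label{Inc}
F_n(b)-F_n(a)=T_n(b-a,u_n(b),p_n(a))+\tfrac12\|u_n(b)-u_n(a)\|_Z^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $d:=u_n(b)-u_n(a)$. Subtracting \eqref{RVP} at $a$ from \eqref{RVP} at $b$ gives
\[
T_n(a,d,v)+\epsilon_nS(d,v)=-T_n(b-a,u_n(b),v),\quad\text{for every }v\in V.
\]
The choice $v=d$ gives the Lipschitz bound, by coercivity and the boundedness of $T_n$ and $u_n(A)$. The choice $v=p_n(a)$, together with \eqref{Adj}, gives $\langle u_n(a)-z_n,d\rangle_Z=T_n(b-a,u_n(b),p_n(a))$. Now expand the square in $F_n(b)=\frac12\|u_n(a)-z_n+d\|_Z^2$.
\end{proof}

We can now prove the main result.

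\begin{theorem}\label{Main}
Suppose that
\begin{enumerate}
\item some bounded subset of $V$ meets $\U(a)$ for every $a\in A$;
\item either every $\U(a)$ is a singleton, or $Z=V$, $S=\langle\cdot,\cdot\rangle_Z$, and $\ell_n=\langle z_n,\cdot\rangle_Z$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Problem \eqref{P} has a solution. Let $a_n$ solve \eqref{Pn}, or more generally let $a_n\in A$ satisfy $J_n(a_n)-\inf_AJ_n\to0$. Then $\{a_n\}$ has a subsequence converging in $L$, and the limit of every such subsequence solves \eqref{P}.
\item If $T_n$, like $T$, satisfies \eqref{C}, then \eqref{Pn} has a solution.
\item For every solution $a_n$ of \eqref{Pn}, the unique solution $p_n(a_n)$ of \eqref{Adj} satisfies
\begin{equation}\label{OC}
T_n(a-a_n,u_n(a_n),p_n(a_n))\ge\kappa_n\big(R(a_n)-R(a)\big),\quad\text{for every }a\in A.
\end{equation}
\end{enumerate}
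\end{theorem}

\begin{proof}
(a) We first claim that
\begin{equation}\label{Up}
\limsup_{n\to\infty}J_n(a)\le\tfrac12\|u-z\|_Z^2,\quad\text{for every }a\in A\text{ and }u\in\U(a).
\end{equation}
Note that $z_n\to z$ and $\kappa_nR(a)\to0$. In the second case of (ii), we have $\|\cdot\|_S=\|\cdot\|_Z$ and $\ell=\lim\ell_n=\langle z,\cdot\rangle_Z$. Thus $g=z$, and \eqref{Up} is immediate from \eqref{Dist}. In the first case, $\{u_n(a)\}$ is bounded by \eqref{Dist}, and by Lemma~\ref{L-lim} each of its weakly convergent subsequences has limit $u$. Hence $u_n(a)\rha u$, and \eqref{Dist} gives
\[
\|u_n(a)-u\|_S^2\le r_n^2/\alpha_0-2S(u-g,u_n(a)-u)\to0,
\]
which again implies \eqref{Up}.

Now take any $a_n\in A$ with $J_n(a_n)-\inf_AJ_n\to0$. Such sequences exist because $J_n\ge0$, and they have convergent subsequences because $A$ is compact. Pass to any such subsequence, with limit $\bar a\in A$. By (i) and \eqref{Dist}, $\{u_n(a_n)\}$ is bounded in $V$. Along a further subsequence, $u_n(a_n)\rha\bar u$ in $V$, hence in $Z$, and $\bar u\in\U(\bar a)$ by Lemma~\ref{L-lim}. For every $a\in A$ and $u\in\U(a)$, weak lower semicontinuity of the norm, $R\ge0$, and \eqref{Up} give
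\[
\tfrac12\|\bar u-z\|_Z^2\le\liminf J_n(a_n)\le\limsup J_n(a)\le\tfrac12\|u-z\|_Z^2.
\]
So $\bar a$ solves \eqref{P}. This proves existence and convergence together.

(b) Fix $n$ and let $b_k\to b$ in $A$. Dropping the square in \eqref{Inc}, we get
\[
F_n(b_k)-F_n(b)\ge T_n(b_k-b,u_n(b_k),p_n(b)).
\]
The right side tends to zero by \eqref{C} for $T_n$, since $u_n(A)$ is bounded. Thus $J_n$ is lower semicontinuous on the compact set $A$ and attains its minimum.

(c) Fix $n$ and $a\in A$, and put $b_t:=a_n+t(a-a_n)\in A$ for $0<t\le1$. By Lemma~\ref{L-inc}, $\|u_n(b_t)-u_n(a_n)\|_V=O(t)$. Minimality, \eqref{Inc}, and the convexity of $R$ give
\[
0\le\frac{J_n(b_t)-J_n(a_n)}{t}\le T_n(a-a_n,u_n(b_t),p_n(a_n))+O(t)+\kappa_n\big(R(a)-R(a_n)\big).
\]
Letting $t\downarrow0$ proves \eqref{OC}.
\end{proof}

\subsection{The Role of the Hypotheses}

This subsection compares Theorem~\ref{Main} with \cite[Theorem~3.5]{CKST}. It is not needed for the proof.

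\begin{remark}
Our standing assumptions and (i), (ii) follow from those of \cite{CKST}. There, each $\U(a)$ is nonempty and the whole image $\U(A)$ is bounded, which implies (i). Condition \eqref{C} is imposed there for all sequences in $B$ that tend to zero in $L$. The symmetry of $T$ and the growth condition on $R$ assumed there are not needed.

The statement in \cite{CKST} requires two clarifications. First, it attaches the optimality conditions to the unregularized problem and writes $z$ in the adjoint equation. These are misprints: its proof concerns \eqref{Pn} and uses $z_n$, as in (c). That proof also takes $T_n$ to be symmetric, in which case \eqref{Adj} is the same adjoint equation.

Second, \eqref{C} is stated there only for $T$, but \eqref{Pn} is solved by repeating for $T_n$ an argument that depends on it. Example~\ref{Ex} shows that the existence assertion is false unless such a condition is understood. The condition is automatic when $L=B$, and parts (a) and (c) do not use it.
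\end{remark}

\begin{example}\label{Ex}
Let $B=\widehat B$ be the space of absolutely summable sequences $a=(x_0,x_1,\dots)$, with unit vectors $e_j$. It embeds compactly in the sequence space $L$ with norm $\sum_{j\ge0}2^{-j}|x_j|$. Put
\[
A=\Big\{a\ \Big|\ 1\le x_0\le2,\ \sum_{j\ge1}|x_j|\le1\Big\},\qquad
\sigma(a)=\sum_{j\ge1}x_j,\qquad R(a)=1+\sum_{j\ge1}2^{-j}|x_j|.
\]
The set $A$ is closed in $L$ by Fatou's lemma. On $V=Z=\mathbb R$, take
\[
T(a,u,v)=x_0uv,\quad T_n(a,u,v)=(x_0+\tau_n\sigma(a))uv,\quad S(u,v)=uv,\quad m(v)=m_n(v)=v,
\]
with $z=z_n=0$, $\ell=\ell_n=0$, $\epsilon_n=\kappa_n=1/n$, and $\tau_n=\nu_n=\delta_n=1/n^2$. Then $\U(a)=\{1/x_0\}$ and $R(a)\ge\|a\|_{\widehat B}-2$ on $A$, and all hypotheses stated in \cite{CKST} hold. However,
\[
J_n(a)=\frac{1}{2(x_0+\tau_n\sigma(a)+\epsilon_n)^2}+\kappa_nR(a)\ge\frac{1}{2(2+\tau_n+\epsilon_n)^2}+\kappa_n.
\]
The lower bound is approached along $a=2e_0+e_j$ as $j\to\infty$. Equality would require both $\sigma(a)=1$ and $x_j=0$ for all $j\ge1$. Hence \eqref{Pn} has no solution for any $n$.
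\end{example}

\begin{remark}
A nonempty set $\U(a)$ is an affine subspace, so boundedness of $\U(A)$ forces $\U$ to be single-valued. Hypothesis (i) does not, and it covers \eqref{Neumann}. Let $\Omega$ be a bounded connected Lipschitz domain, and take $B=L^\infty(\Omega)$, $\widehat B=\mathrm{BV}(\Omega)$, $L=L^1(\Omega)$, $R=\mathrm{TV}$, $V=Z=H^1(\Omega)$, and
\[
A=\{a\mid 0<c_1\le a\le c_2\ \text{a.e.},\ \mathrm{TV}(a)\le c_3\},\qquad T(a,u,v)=\int_\Omega a\nabla u\cdot\nabla v.
\]
If $m(1)=0$, the Poincar\'e inequality gives solutions of mean zero that are bounded uniformly in $a\in A$, which is (i). Condition \eqref{C} holds because $\|(b_k-b)\nabla v\|_{L^2}\to0$ by dominated convergence. Theorem~\ref{Main} therefore applies with $S$ and $\ell_n$ as in the second case of (ii).
\end{remark}

\section{Concluding Remarks}

The OLS theory of \cite{CKST} reduces to two computations. Estimate \eqref{Dist} controls the limit $n\to\infty$, and identity \eqref{Inc} controls the problem for fixed $n$. The estimate also explains the second case of hypothesis (ii). Regularization favors states close to $g$ in the norm of $S$, while the objective favors states close to $z$ in the norm of $Z$. The hypothesis makes these two criteria coincide.

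\begin{thebibliography}{9}

\bibitem{AR} Y.~Alber and I.~Ryazantseva, \emph{Nonlinear Ill-posed Problems of Monotone Type}, Springer, Dordrecht, 2006.

\bibitem{CKST} C.~Clason, A.~A.~Khan, M.~Sama, and C.~Tammer, Contingent derivatives and regularization for noncoercive inverse problems, arXiv:1802.05062. All references are to the version dated February 14, 2018.

\bibitem{EHN} H.~W.~Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{GK} M.~S.~Gockenbach and A.~A.~Khan, An abstract framework for elliptic inverse problems: Part 1. An output least-squares approach, \emph{Math. Mech. Solids} 12 (2007), 259--276.

\bibitem{Gwi} J.~Gwinner, An optimization approach to parameter identification in variational inequalities of second kind -- II, arXiv:2012.15261.

\bibitem{HKR} B.~Hofmann, B.~Kaltenbacher, and E.~Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, \emph{Inverse Probl. Imaging} 10 (2016), 741--764; arXiv:1506.01803.

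\bibitem{IKP} K.~Ito, K.~Kunisch, and G.~H.~Peichl, Variational approach to shape derivatives, \emph{ESAIM Control Optim. Calc. Var.} 14 (2008), 517--539.

\bibitem{JKST} B.~Jadamba, A.~A.~Khan, M.~Sama, and C.~Tammer, Contingent derivatives of the set-valued solution map of a noncoercive saddle point problem. A cross-fertilization between variational analysis and inverse problems, \emph{J. Nonlinear Var. Anal.} 4 (2020), 127--134.

\bibitem{KMS} A.~A.~Khan, S.~Mig\'orski, and M.~Sama, Inverse problems for multi-valued quasi variational inequalities and noncoercive variational inequalities with noisy data, \emph{Optimization} 68 (2019), 1897--1931.

\end{thebibliography}
\end{document}
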